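# SHARP CONDITIONS FOR SIMULTANEOUS IMPROVEMENT UNDER WEIGHTED LOSSES IN EXPONENTIAL FAMILIES

Claude

*Autonomous unpublished manuscript*

## Summary

For independent one-parameter exponential families, we ask when one estimator improves on a coordinatewise estimator under every member of a class of weighted squared error losses. Under a power growth assumption, we give a sufficient condition on the weights that relaxes the condition of Ghosh and Auer (1983). It is also necessary for the usual estimators in any combination of normal, Poisson, gamma and negative binomial problems (the last two with shape parameter above 2).

For absolutely continuous families satisfying an integral condition, but no growth assumption, a recursion bounds the critical ratio of the weights beyond which the associated differential inequality has no solution. It determines this ratio exactly when there are two coordinates or when all coordinates are alike. For certain generalized Bayes estimators of normal means, the critical ratio is finite, is found explicitly, and holds against all competing estimators.

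*AMS subject classification:* 62C15, 62F10.

*Key words and phrases:* Admissibility, differential inequality, exponential family, incompletely specified loss, simultaneous domination.

## 1. Introduction

Stein [15] showed that the observation vector is inadmissible for three or more normal means, and James and Stein [12] exhibited a better estimator. Hudson [10], Berger [1] and Hwang [11] carried the phenomenon to other exponential families. The better estimator generally depends on the weights in the loss

$$L_{\mathbf d}(\theta,\delta)=\sum_{i=1}^p d_i(\delta_i-\theta_i)^2,\qquad d_i>0. \tag{1.1}$$

As these are seldom known exactly, one would like a single estimator that works for all $\mathbf d$ in a nonempty set $\mathcal D\subset(0,\infty)^p$.

Brown [4] studied this question for location parameters, and Shinozaki [14] for normal means. Ghosh and Auer [8] took it up for exponential families, where it leads to the differential inequality (2.3) below, with coefficients $\nu_i$ and $w_i$. Let $g_i'=1/\nu_i$. Their Theorem 1 solves the inequality when, for some positive $K,\beta,a_1,\dots,a_p$,

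$$\sum_i w_ig_i^2\le K\sum_i|g_i|^\beta, \tag{1.2}$$

$$\inf_{\mathbf d\in\mathcal D}\frac{\sum_i d_ia_i-\beta\max_i d_ia_i}{\max_i d_ia_i^2}>0. \tag{1.3}$$

Other constructions, such as those of Ghosh, Hwang and Tsui [9] and Das Gupta [7], address one loss at a time. For one loss, admissibility is tied to recurrence (Brown [3]), and the critical dimension depends on the growth of the coefficients (Berger [1], Brown [5]).

Section 2 improves the theorem of Ghosh and Auer in two ways. Theorem 1 gives each coordinate its own growth index $\gamma_i$, corresponding to $1/\beta$. It replaces (1.3) by the requirement that the indices of the heavily weighted coordinates add up to more than one. Under matching upper growth bounds this requirement is necessary. No novelty is claimed for the special case of the usual estimator of normal means, which is the subject of [4] and [14].

Theorem 2 drops the growth assumption. Under the integral condition (AII), it treats weights specified up to a factor $\kappa$, and locates the critical value of $\kappa$ by a recursion. The value is exact for $p=2$ and for coordinates of a common type, and is found up to a power otherwise.

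Section 3 extends the construction to discrete families. Section 4 proves the converse statements, first for the differential inequality and then, under an additional hypothesis, for arbitrary estimators. The last example shows that the critical ratio can be any number in $[1,\infty)$. In particular, an estimator of two normal means can be inadmissible under every loss (1.1), although no estimator improves on it for two non-proportional weight vectors at once.

The proofs start from integration by parts, as in Stein [16] and [1], [10], [11]. The solutions are assembled from steps between boxes, in a way modelled on the finite energy flows of Lyons [13]. The converses use the method of Blyth [2], with bounds of the kind found in Zidek [17] and Brown and Hwang [6]. For Theorem 2 we apply it with a different prior for each coordinate of the loss.

## 2. The absolutely continuous case

Let $X_1,\dots,X_p$ ($p\ge2$) be independent, with densities

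$$f_{\theta_i}(x)=\pi_i(\theta_i)\rho_i(x)\exp(-\theta_ir_i(x)) \tag{2.1}$$

on open intervals $I_i$. Here $\rho_i>0$, and $r_i$ is monotone and locally absolutely continuous with $r_i'\ne0$ a.e. Let $\delta^0$ be any estimator with components $\delta_i^0(X_i)$ such that its risk is finite and $\delta_i^0r_i'$ is locally integrable.

Write $R_i$ for the risk of the $i$th component and $R_{\mathbf d}=\sum d_iR_i$. We say that $\delta$ *improves on $\delta^0$ over* $\mathcal D$ if $R_{\mathbf d}(\theta,\delta)<R_{\mathbf d}(\theta,\delta^0)$ for all $\theta$ and all $\mathbf d\in\mathcal D$.

Take $s_i$ with $s_i'=\delta_i^0r_i'$, and put

$$\nu_i=e^{s_i}/\rho_i,\quad q_i=r_i'\nu_i,\quad w_i=q_i^2,\quad d\mu_i=dx/\nu_i,\quad d\sigma_i=w_i\,d\mu_i. \tag{2.2}$$

The competitor $\delta_i(\mathbf x)=\delta_i^0(x_i)-q_i(x_i)\phi_i(\mathbf x)$ leads to the inequality

$$\sum_{i=1}^p d_i\Delta_i\le0\ \text{ a.e.},\qquad \Delta_i=2\nu_i\,\partial_i\phi_i+w_i\phi_i^2. \tag{2.3}$$

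We need the underlying risk identity only in a simple case. Call a compact interval in $I_i$ *proper* if its $\mu_i$ and $\sigma_i$ measures are positive and finite. Let $H$ be $\mu_i$-integrable, vanish outside a proper interval and have integral zero. Then $\psi(x)=\int_{y\le x}H\,d\mu_i$ satisfies

$$R_i(\theta_i,\delta_i^0-q_i\psi)-R_i(\theta_i,\delta_i^0)=E_{\theta_i}[2H+w_i\psi^2]. \tag{2.4}$$

To see this, expand the square and integrate by parts, using $q_i(\delta_i^0-\theta_i)f_{\theta_i}=\pi_i(\theta_i)(e^{s_i-\theta_ir_i})'$.

The following assumptions are imposed, for every $i$, only where they are named. In them $0<\gamma_i\le1$.

**(AI)** There is an increasing family of proper intervals $C_i(t)$, $t\ge1$, such that for every $\zeta>0$ and some $K=K(\zeta)$,
$$\mu_i(C_i(t))\ge K^{-1}t^{\gamma_i-\zeta},\qquad \sigma_i(C_i(t))\le Kt^{1-\gamma_i+\zeta}.$$

**(AII)** The measures $\mu_i$ and $\sigma_i$ are finite on compact sets, and $\sigma_i$ is infinite near both ends of $I_i$.

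Under (AII), fix $o_i\in I_i$. Then $z_i(x)=\int_{o_i}^x d\sigma_i$ maps $I_i$ homeomorphically onto $\mathbb R$, and we set $V_i(y)=\mu_i\{|z_i|\le y\}$.

**(AIII)** If $\gamma_i<1$, then $V_i(y)\le Ky^{\gamma_i/(1-\gamma_i)}$ for $y\ge1$ and some $K$.

Both (AI) and (AIII) hold if $V_i(y)$ is of exact order $y^{\gamma_i/(1-\gamma_i)}$. They hold with $\gamma_i=1$ if $V_i$ grows faster than every power.

Under (AII), call $\phi$ *regular* if $\phi_i$ is locally absolutely continuous on almost every line in direction $i$, and $\nu_i\partial_i\phi_i$ and $w_i\phi_i^2$ are locally integrable for $\mu=\mu_1\times\dots\times\mu_p$. A *solution for* $\mathcal D$ is a regular $\phi$, not a.e. zero, that satisfies (2.3) for every $\mathbf d\in\mathcal D$. Write $\gamma(A)=\sum_{i\in A}\gamma_i$.

**THEOREM 1.** *Consider the condition that there exist a nonempty $J\subset\{1,\dots,p\}$ and $\varepsilon>0$ such that*

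$$\gamma\Big(\big\{i\in J:\ d_i\ge\varepsilon\max_{j\in J}d_j\big\}\Big)>1\qquad\text{for all }\mathbf d\in\mathcal D. \tag{2.5}$$

*(a) If (AI) and (2.5) hold, there is a bounded $\phi$ that satisfies (2.3) for all $\mathbf d\in\mathcal D$ and whose estimator improves on $\delta^0$ over $\mathcal D$.*

*(b) If (AII) and (AIII) hold and there is a solution for $\mathcal D$, then (2.5) holds.*

*Remark 1.* Suppose that (1.2) and (1.3) hold, that $\beta\ge1$, and that every $g_i$ is unbounded. Fixing the other coordinates in (1.2) gives $w_i\le K'|g_i|^{\beta-2}$ where $|g_i|\ge1$. Let $C_i(t)$ be an interval on which $|g_i|$ runs from a large constant $y_0$ to $y_0+t^{1/\beta}$. Then (AI) holds with $\gamma_i=1/\beta$.

The $\lfloor\beta\rfloor$ largest terms of $\sum d_ia_i$ total at most $\beta\max d_ia_i$. Hence (1.3) forces $\lfloor\beta\rfloor+1$ of the weights to exceed a fixed fraction of the largest, and (2.5) follows.

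In the remaining cases of the theorem in [8], one coordinate can be improved by itself, so the weights play no role. Indeed, some $I_i$ then has an end, say the right one, near which $\sigma_i$ is finite and at which $\liminf e^{s_i-\theta_ir_i}=0$. If $\beta<1$ and $g_i$ is unbounded, this follows from $\int e^{s_i-\theta_ir_i}d\mu_i<\infty$. If $g_i$ is bounded, it follows from the boundary condition (CIII) of [8], at an end where $g_i$ has a nonzero limit. For $x_0$ near that end and small $\tau>0$, the function $\phi_i=-\tau\sigma_i((x_0,x_i])$ has $\Delta_i\le-\tau w_i1_{\{x_i>x_0\}}$. Integration by parts, up to points along which the lower limit is attained, gives the improvement.

*Remark 2.* For $\kappa\ge1$ and $\mathbf a\in(0,\infty)^p$, let
$$\mathcal D(\mathbf a,\kappa)=\{\mathbf d\in(0,\infty)^p:\ d_i/a_i\le\kappa\,d_j/a_j\text{ for all }i,j\}.$$
If $\beta>1$, then (1.3) can hold on $\mathcal D(\mathbf 1,\kappa)$ only when $\kappa<(p-1)/(\beta-1)$. This is seen by giving weight $\kappa$ to the index with the largest $a_i$ in (1.3), and weight 1 to the others. Condition (2.5) allows every $\kappa$ as soon as $p>\beta$. For $\beta=1$ and $J=\{1,\dots,p\}$ the two conditions agree.

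We now dispense with growth assumptions and suppose only (AII). Given $\lambda>1$ and $c\ge1$, put $y_{i,n}=c$ for $n\le0$, and for $n\ge1$ let

$$y_{i,n}=\max\Big\{y_{i,n-1},\ c\lambda^{-n}\max_{\ell}\prod_{j\ne i}V_j(y_{j,n-\ell_j})\Big\}, \tag{2.6}$$

where $(\ell_j)_{j\ne i}$ runs over the arrangements of $1,\dots,p-1$. Let $\lambda^*$ be the supremum of those $\lambda>1$ for which some $c$ makes the array $(y_{i,n})$ unbounded. If there is no such $\lambda$, put $\lambda^*=1$.

**THEOREM 2.** *Assume (AII).*

*(a) Suppose that $\kappa^{p-1}<\lambda^*$, or that $V_1=\dots=V_p$ and $\kappa<\lambda^*$. Then there is a bounded solution for $\mathcal D(\mathbf a,\kappa)$ whose estimator improves on $\delta^0$ over $\mathcal D(\mathbf a,\kappa)$.*

*(b) If $\kappa>\lambda^*$, there is no solution for $\mathcal D(\mathbf a,\kappa)$.*

*Remark 3.* For every $p$, solutions exist for all $\kappa$ if and only if $\lambda^*=\infty$. They exist for some $\mathcal D$ with an interior point if and only if $\lambda^*>1$. When $p=2$, or when the $V_i$ coincide, $\lambda^*$ is exactly the critical ratio. The theorem leaves open the value $\kappa=\lambda^*$ and, for $p\ge3$ with unequal $V_i$, the range $(\lambda^*)^{1/(p-1)}\le\kappa\le\lambda^*$.

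The critical ratio can be computed at the boundary $\sum\gamma_i=1$ of Theorem 1.

**COROLLARY 1.** *Assume (AII), let $V_1=\dots=V_p=V$, and suppose that*
$$\lim_{y\to\infty}\frac{(p-1)\log V(y)-\log y}{\sqrt{\log y}}=b\in[0,\infty].$$
*Then $\lambda^*=\exp\{b^2/(4p)\}$.*

Parts (b) of the theorems are proved in Section 4. Parts (a) rest on one construction.

A *box* is a product $B=B_1\times\dots\times B_p$ of proper intervals, and $h_B=1_B/\mu(B)$. A *step* $\omega$ consists of a direction $i=i(\omega)$ and two boxes $B_\omega\subset B'_\omega$ whose $j$th sides agree for $j\ne i$. Its *resistance* is
$$\Omega_\omega=\sigma_i(B'_{\omega,i})\Big/\prod_{j\ne i}\mu_j(B_{\omega,j}).$$

**LEMMA 1.** *Consider a nonempty countable family of steps whose boxes all contain a fixed box $B^0$. Let $F_\omega>0$ and $0<\eta_\omega\le1$ satisfy*
$$Z=\sum_\omega F_\omega\Omega_\omega/\eta_\omega<\infty .$$
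*Then the series*
$$P_i=\sum_{i(\omega)=i}F_\omega h_{B_\omega}-\sum_{i(\omega)=i}(1+\eta_\omega)F_\omega h_{B'_\omega}$$
*converge uniformly, and there is a bounded $\phi$ such that, for all $i$ and $\theta$,*

$$\Delta_i\le-P_i/Z\ \text{ a.e.},\qquad R_i(\theta,\delta)-R_i(\theta,\delta^0)\le-E_\theta P_i/Z. \tag{2.7}$$

*Under (AII), $\phi$ is regular.*

**PROOF.** For a step in direction $i$, with $i$th sides $C\subset C'$, put
$$H_\omega=\frac{1_C}{\mu_i(C)}-(1+\eta_\omega)\frac{1_{C'}}{\mu_i(C')}+\eta_\omega\frac{w_i1_{C'}}{\sigma_i(C')},\qquad \psi_\omega(x)=\int_{y\le x}H_\omega\,d\mu_i.$$
The function $H_\omega$ has integral zero, and its positive part has integral at most 2. Hence $|\psi_\omega|\le2\cdot1_{C'}$. Let $W_\omega=1_{B'_\omega}/\prod_{j\ne i}\mu_j(B_{\omega,j})$, and define

$$\phi_i(\mathbf x)=-\frac1{2Z}\sum_{i(\omega)=i}F_\omega\psi_\omega(x_i)W_\omega(\mathbf x). \tag{2.8}$$

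All sums below are over $i(\omega)=i$. We have $\sum F_\omega\sup W_\omega\le Z/\sigma_i(B_i^0)$, and both $h_{B_\omega}$ and $h_{B'_\omega}$ are at most $W_\omega/\mu_i(B^0_i)$. Therefore the series for $\phi_i$, for $P_i$ and for
$$S_i=\sum F_\omega\eta_\omega W_\omega/\sigma_i(B'_{\omega,i})$$
converge uniformly to bounded functions. Since $\int|H_\omega|d\mu_i\le4$, we may differentiate (2.8) term by term. This gives
$$2\nu_i\partial_i\phi_i=-(P_i+w_iS_i)/Z,$$
and shows that $\phi$ is regular under (AII). By the Cauchy–Schwarz inequality,
$$\phi_i^2\le Z^{-2}\Big(\sum F_\omega W_\omega\Big)^2\le Z^{-2}S_i\sum F_\omega\sigma_i(B'_{\omega,i})W_\omega/\eta_\omega\le S_i/Z .$$
The last two displays give the first inequality in (2.7).

The same computation applies to any finite subfamily, with $Z$ unchanged. For a finite subfamily, (2.4) applies conditionally on the $X_j$, $j\ne i$, and yields the second inequality in (2.7). Let the subfamily increase to the whole family. Fatou's lemma for the risk and uniform convergence for $P_i$ give the result. ∎

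**PROOF OF THEOREM 1(a).** We leave the coordinates outside $J$ unchanged and unused, so we may assume that $J=\{1,\dots,p\}$. Let $\Gamma$ be the least value of $\gamma(A)$ that exceeds 1. Put $\zeta=(\Gamma-1)/(2p)$ and $F=4p/\varepsilon$, and choose $L$ with $L^{(\Gamma-1)/2}\ge2F^p$.

For a vector $k$ of nonnegative integers, write
$$|k|=\sum k_j,\qquad n(k)=\max k_j,\qquad B(k)=\prod_jC_j(L^{k_j}).$$
Call $k$ *balanced* if $\gamma(\{j:k_j\ge n(k)-1\})>1$. The zero vector is balanced. Let $\mathbf e_i$ be the $i$th unit vector. Whenever $k$ and $k+\mathbf e_i$ are both balanced, introduce a step from $B(k)$ to $B(k+\mathbf e_i)$, with $F_\omega=F^{|k|}$ and $\eta_\omega=1$.

Let $n=n(k)$. A balanced $k$ has $\sum\gamma_jk_j\ge\Gamma(n-1)$, so (AI) gives
$$\log_L(\Omega_\omega/K^p)\le k_i-\sum_j\gamma_jk_j+\zeta|k|+1+\zeta\le-\tfrac12(\Gamma-1)n+\Gamma+1+\zeta .$$
Since $|k|\le pn$, it follows that $F_\omega\Omega_\omega=O(2^{-n})$. At most $p(n+1)^p$ steps have $n(k)=n$, and so $Z<\infty$.

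Fix $\mathbf d\in\mathcal D$, scaled so that $\max d_j=1$, and let $A=\{i:d_i\ge\varepsilon\}$. Then $\gamma(A)>1$. We claim that from every balanced $k$ there is a step in some direction $i\in A$.

If $k_i<n(k)$ for some $i\in A$, raising $k_i$ leaves the maximum unchanged, so $k+\mathbf e_i$ is balanced. Otherwise $k_j=n(k)$ for all $j\in A$. After any one of these entries is raised, all entries in $A$ are within one of the new maximum. This proves the claim.

At most $p$ steps enter $k$. Hence the coefficient of $h_{B(k)}$ in $\sum d_iP_i$ is at least
$$\varepsilon F^{|k|}-2pF^{|k|-1}=\tfrac12\varepsilon F^{|k|}.$$
Thus $\sum d_iP_i\ge\frac12\varepsilon h_{B(0)}$. The box $B(0)$ has positive probability for every $\theta$, and (2.7) gives the assertion. ∎

**PROOF OF THEOREM 2(a).** Consider an infinite chain of steps $\omega=1,2,\dots$ with $B_{\omega+1}=B'_\omega$. Let $N(\omega)$ be the number of changes of direction among the first $\omega$ steps. For a small $\eta>0$, put
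$$\eta_\omega=\eta,\qquad F_\omega=(1+\eta)^\omega\kappa^{N(\omega)}/a_{i(\omega)}.$$
Every $\mathbf d\in\mathcal D(\mathbf a,\kappa)$ satisfies $d_{i(\omega+1)}F_{\omega+1}\ge(1+\eta)d_{i(\omega)}F_\omega$. If $Z<\infty$, then $\sum d_iP_i\ge d_{i(1)}F_1h_{B_1}$, where $B_1$ is the first box of the chain, and Lemma 1 finishes the proof.

It remains to find a chain with $Z<\infty$. We use sides of the form $\{|z_i|\le y\}$, whose $\sigma_i$ measure is $2y$, and start with every radius $y$ equal to $c$.

*Case 1: $\kappa^{p-1}<\lambda^*$.* Choose $\lambda>\kappa^{p-1}$ and $c$ for which (2.6) is unbounded. In round $n=1,2,\dots$, take the sides with $y_{i,n}>y_{i,n-1}$ one at a time and enlarge them to radius $y_{i,n}$. If the side enlarged most recently is among them, take it first.

A round then adds at most $p$ steps and at most $p-1$ changes of direction. By (2.6), each step in round $n$ has resistance at most $2c\lambda^{-n}$. Hence $Z<\infty$ once $(1+\eta)^p\kappa^{p-1}<\lambda$.

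*Case 2: $V_i=V$ and $\kappa<\lambda^*$.* Here $y_{i,n}=y_n$ does not depend on $i$. Choose $\lambda>\kappa$ and $c$ for which $y_n$ is unbounded. If $y_n=y_{n-1}=\dots=y_{n-p+1}$ for some $n\ge1$, then $c\lambda^{-n}V(y_n)^{p-1}\le y_n$, and the sequence is constant from then on. So the last $m\le n$ with $y_m>y_{m-1}$ exists and exceeds $n-p$. Since $y_n=y_m$, we obtain

$$y_n\le c\lambda^{p-n}\prod_{j=1}^{p-1}V(y_{n-j}),\qquad n\ge1. \tag{2.9}$$

Let step $n$ enlarge side $i\equiv n\pmod p$ from radius $y_{n-p}$ to radius $y_n$. The other radii are then $y_{n-1},\dots,y_{n-p+1}$. By (2.9) the resistance is at most $2c\lambda^{p-n}$, so $Z<\infty$ once $(1+\eta)\kappa<\lambda$. ∎

**PROOF OF COROLLARY 1.** Write $x_n=\log y_n\ge0$. Let $0<b'<b$, so that $(p-1)\log V(e^x)\ge x+b'\sqrt x-C$ for $x\ge0$. Put $v=b'/(2p)$ and $\log\lambda=b'^2/(4p)$.

If $x_m\ge v^2m^2$ for $n-p<m<n$, then (2.6) gives
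$$x_n\ge v^2n^2+n(b'v-pv^2-\log\lambda)+\log c-C',$$
where $C'$ is independent of $n$ and $c$. The coefficient of $n$ is zero. For large $c$, induction therefore gives $x_n\ge v^2n^2$ for all $n>-p$. Hence $\log\lambda^*\ge b^2/(4p)$, a bound that is trivial when $b=0$.

Conversely, let $b<b'<\infty$, and suppose that $y_n$ is unbounded for some $\lambda>1$ and some $c$. By (2.9),

$$x_n-\frac1{p-1}\sum_{j=1}^{p-1}x_{n-j}\le b'\sqrt{x_n}-n\log\lambda+C. \tag{2.10}$$

The left side is at least $x_n-x_{n-1}$, so $v=\limsup\sqrt{x_n}/n$ is finite. The left side also equals $U_n-U_{n-1}$, where
$$U_n=\sum_{j=0}^{p-2}\Big(1-\frac j{p-1}\Big)x_{n-j}\ge\frac p2\,x_{n-p}.$$
Sum (2.10) over $1\le n\le N$, divide by $N^2/2$, and take upper limits. This gives $pv^2\le b'v-\log\lambda$, and so $\log\lambda\le b'^2/(4p)$. ∎

*Example 1.* If $X_i\sim N(\theta_i,1)$ and $\delta_i^0=X_i$, both $\mu_i$ and $\sigma_i$ are Lebesgue measure, and $\gamma_i=1/2$. If $X_i$ is gamma with rate $\theta_i$ and known shape $\alpha_i>2$, and $\delta_i^0=(\alpha_i-2)/X_i$, then $d\mu_i=x\,dx$ and $d\sigma_i=dx/x$, so $\gamma_i=1$.

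Take one gamma coordinate followed by two normal coordinates. Theorem 1 gives an improvement over $\mathcal D=\{\mathbf d:d_1=\max(d_2,d_3)\}$. On this set no ratio of two different weights is bounded away from both zero and infinity.

*Example 2.* In the subfamily of Hudson [10], also treated in [8], the mean $\theta_i$ satisfies $E(X_i-\theta_i)\psi(X_i)=E\,\nu_i(X_i)\psi'(X_i)$ for a positive function $\nu_i$. This yields (2.4) with $\delta_i^0=X_i$, $q_i=-1$ and $w_i=1$. The constructions above use the model only through (2.4), so they apply.

If the variances are finite and $\int_{I_i}dx/\nu_i=\infty$, then (AI) holds with $\gamma_i=1/2$. Thus $\mathbf X$ can be improved whenever the third largest weight is at least a fixed fraction of the largest. Gamma shape parameters, for which $\nu_i(x)=x$, are a special case.

## 3. Discrete families

Now allow some or all of the $X_i$ to have probability functions

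$$f_{\theta_i}(x)=\pi_i(\theta_i)t_i(x)\theta_i^x,\qquad x=0,1,\dots, \tag{3.1}$$

where $\theta_i>0$, $t_i(x)>0$ for $x\ge0$, and $t_i(-1)=0$. Such a coordinate contributes $d_i(\delta_i-\theta_i)^2/\theta_i^{m_i}$ to the loss, for an integer $m_i\ge0$. We take $\delta_i^0(x)=t_i(x-1)/t_i(x)$ and assume that its risk is finite.

Let $I_i=\{0,1,\dots\}$ if $m_i\ge1$, and $I_i=\{1,2,\dots\}$ if $m_i=0$. On $I_i$ define
$$\nu_i(x)=\frac{t_i(x+m_i-1)}{t_i(x)},\quad w_i(x)=\frac{t_i(x+m_i)}{t_i(x)},\quad \mu_i\{x\}=\frac1{\nu_i(x)},\quad \sigma_i\{x\}=\frac{w_i(x)}{\nu_i(x)}.$$
The proper intervals are the nonempty finite sets of consecutive points of $I_i$.

**THEOREM 3.** *Let each coordinate be of type (2.1) or (3.1). If (AI) and (2.5) hold, some estimator improves on $\delta^0$ over $\mathcal D$. Its discrete components are $\delta_i^0(X_i)+\phi_i(\mathbf X-m_i\mathbf e_i)$, with $\phi_i$ given by (2.8).*

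**PROOF.** Consider a discrete coordinate and omit its subscript. Let $H$ have finite support in $I$ and $\mu$-integral zero, and put $\psi(x)=\sum_{y\in I,\,y\le x}H(y)\mu\{y\}$. Shifting the index of summation, as in [11], gives
$$\theta^{-m}E_\theta\psi^2(X-m)=E_\theta[w\psi^2]$$
and
$$\theta^{-m}E_\theta[(\delta^0(X)-\theta)\psi(X-m)]=\pi(\theta)\sum_{y\ge0}\{\psi(y)-\psi(y-1)\}t(y+m-1)\theta^y=E_\theta H .$$
Thus (2.4) holds for the estimator $\delta^0(X)+\psi(X-m)$.

In Lemma 1, read $\partial_i\phi_i$ as $\phi_i(\mathbf x)-\phi_i(\mathbf x-\mathbf e_i)$. The bound $|\psi_\omega|\le2\cdot1_{C'}$ still holds, so the proof of the lemma is unchanged. The proof of Theorem 1(a) uses only that lemma, (AI) and (2.5). ∎

*Example 3.* For a Poisson variable with $m_i=0$, we have $\mu_i\{x\}=\sigma_i\{x\}=1/x$, so (AI) holds with $\gamma_i=1/2$. If $m_i\ge1$, then $\mu_i\{x\}\sim x^{m_i-1}$ and $\sigma_i\{x\}=1/(x+m_i)$, so $\gamma_i=1$. When all coordinates are Poisson with $m_i=1$, we recover the sufficient condition in Example 4 of [8].

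For a negative binomial variable, $t_i(x)=\binom{x+\alpha_i-1}{x}$. Both $\nu_i$ and $w_i$ tend to 1, so $\gamma_i=1/2$ for every $m_i$.

## 4. Necessity of the conditions

One lemma serves both on the sample space and on the parameter space. Let $\mu_1,\dots,\mu_p$ be measures on $\mathbb R$ that are positive and finite on bounded open intervals. Let $\mu$ be their product, put $V_i(y)=\mu_i[-y,y]$, and define $\lambda^*$ by (2.6). A *test function* is a Lipschitz function $u$ on $\mathbb R^p$ with compact support. Write
$$\mathcal E_i(u)=\int(\partial_iu)^2\,dz_i\prod_{j\ne i}\mu_j(dz_j).$$

**LEMMA 2.** *Let $Q_i\ge0$ and $\Delta_i$ be locally $\mu$-integrable, with $\Delta_i=0$ a.e. whenever $Q_i=0$ a.e. Suppose that*

$$\int u^2(Q_i-2\Delta_i)\,d\mu\le16\,\mathcal E_i(u) \tag{4.1}$$

*for all $i$ and all test functions, and that $\sum d_i\Delta_i\le0$ a.e. for each $\mathbf d\in\mathcal D$. Then all the $Q_i$ vanish a.e. in either of the following cases:*

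*(i) (AIII) holds and (2.5) fails;*

*(ii) $\mathcal D=\mathcal D(\mathbf a,\kappa)$ with $\kappa>\lambda^*$.*

**PROOF.** By passing to a countable dense subset of $\mathcal D$, we may use one exceptional null set for all $\mathbf d$. If test functions $u_1,\dots,u_p$ satisfy $\sum u_i^2\Delta_i\le0$ a.e., then (4.1) gives

$$\sum_i\int u_i^2Q_i\,d\mu\le16\sum_i\mathcal E_i(u_i). \tag{4.2}$$

Let $\chi(z)=\min\{1,(2-2|z|)_+\}$. The function $\chi(z/y)$ equals 1 on $[-y/2,y/2]$ and vanishes outside $[-y,y]$. The square of its derivative has integral $4/y$.

*Case (i).* Let $J$ be the set of $i$ for which $Q_i$ is not a.e. zero, and suppose that $J$ is nonempty. Choose $\mathbf d^{(n)}\in\mathcal D$ violating the inequality in (2.5) for this $J$ and $\varepsilon=1/n$. Scale it so that $\max_Jd_j^{(n)}=1$.

Along a subsequence, the restrictions to $J$ converge to a vector $\mathbf d^*$. Its support $A$ is nonempty and satisfies $\gamma(A)\le1$. Since $\Delta_i=0$ a.e. for $i\notin J$, we have $\sum_Ad_i^*\Delta_i\le0$ a.e.

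Fix $y_0>0$ and put $v=\prod_{j\notin A}\chi(z_j/y_0)$. If $A=\{i\}$, take $u=v\chi(z_i/N)$. Otherwise $\gamma_i<1$ for all $i\in A$. In that case choose $L$ with $L^{1-\gamma_i}\ge2$ on $A$, and put
$$v_n=v\prod_{i\in A}\chi\big(z_i/L^{n(1-\gamma_i)}\big),\qquad u=\frac1N\sum_{n=N+1}^{2N}v_n .$$
For $i\in A$, (AIII) gives $\mathcal E_i(v_n)\le CL^{n(\gamma(A)-1)}\le C$. The functions $\partial_iv_n$ have essentially disjoint supports.

In both situations, therefore, $\mathcal E_i(u)=O(1/N)$ for $i\in A$, and $u=1$ on $[-y_0/2,y_0/2]^p$ for large $N$. Apply (4.2) with $u_i=(d_i^*)^{1/2}u$ for $i\in A$ and $u_i=0$ otherwise. Letting $N\to\infty$ and then $y_0\to\infty$ gives $Q_i=0$ a.e. for $i\in A$. This contradicts $A\subset J$.

*Case (ii).* Choose $\lambda\in(\lambda^*,\kappa)$. For every $c$ the array (2.6) is bounded. Let $\mathcal K_i$ be the set of vectors $k$ of $p$ distinct nonnegative integers whose largest entry is $k_i$. Define
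$$\chi_k(\mathbf z)=\prod_j\chi(z_j/y_{j,k_j}),\qquad v_i=\sup_{k\in\mathcal K_i}\kappa^{-k_i/2}\chi_k .$$
These functions are uniformly Lipschitz and are supported in a common compact set, so $v_i$ is a test function. Also $v_i^2\ge\kappa^{1-p}$ on $[-c/2,c/2]^p$.

Let $k\in\mathcal K_i$ and $j\ne i$. Replacing $k_j$ by $k_i+1$ produces $k'\in\mathcal K_j$ with $\chi_{k'}\ge\chi_k$. Hence $v_i^2\le\kappa v_j^2$. At each point, the vector $(a_iv_i^2)_i$ is therefore zero or belongs to $\mathcal D(\mathbf a,\kappa)$. So (4.2) applies with $u_i=a_i^{1/2}v_i$.

If $k\in\mathcal K_i$ and $k_i=n$, the other entries are distinct and less than $n$. Thus $k_j\le n-\ell_j$ for some arrangement $\ell$ of $1,\dots,p-1$, and (2.6) gives
$$\mathcal E_i(\chi_k)\le\frac4{y_{i,n}}\prod_{j\ne i}V_j(y_{j,k_j})\le\frac{4\lambda^n}c .$$
There are at most $n^{p-1}$ such vectors $k$. The supremum defining $v_i$ is attained at each point, and two Lipschitz functions on a line have the same derivative a.e. where they agree. Consequently
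$$\mathcal E_i(v_i)\le\frac4c\sum_{n\ge1}n^{p-1}(\lambda/\kappa)^n .$$
Letting $c\to\infty$ in (4.2) shows that all the $Q_i$ vanish a.e. ∎

**PROOF OF THEOREMS 1(b) AND 2(b).** Let $\phi$ be regular and satisfy (2.3) for all $\mathbf d\in\mathcal D$. Use the coordinates $z_i$, and put $Q_i=w_i\phi_i^2$. On almost every line in direction $i$, integration by parts gives
$$\int u^2(Q_i-2\Delta_i)\,d\mu_i=\int(8u\phi_i\,\partial_iu-u^2\phi_i^2)\,dz_i\le16\int(\partial_iu)^2dz_i,$$
where $\partial_iu$ is the derivative in $z_i$. Thus (4.1) holds. In either case of Lemma 2 we conclude that $\phi=0$ a.e. ∎

Failure of a differential inequality does not by itself exclude a better estimator. To exclude one, we work on the parameter space. Put $m_i=0$ for the absolutely continuous coordinates, and assume the following for every $i$.

**(AIV)** The parameter $\theta_i$ ranges over an open interval $\Theta_i$, on which $R_i(\cdot,\delta_i^0)$ is locally bounded. There are positive continuous functions $G_i$ and $M_i$ on $\Theta_i$, and a measurable function $T_i(x,\theta)$, such that

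$$\frac{\partial}{\partial\theta}\{T_i(x,\theta)G_i(\theta)f_\theta(x)\}=(\delta_i^0(x)-\theta)G_i(\theta)f_\theta(x),\qquad G_i(\theta)E_\theta T_i^2\le M_i(\theta). \tag{4.3}$$

Moreover, $\int d\theta/M_i$ diverges at both ends of $\Theta_i$.

Define $\tilde V_i$ and $\tilde\lambda^*$ as in Section 2, starting from the measures $d\tilde\mu_i=\theta^{m_i}G_i\,d\theta$ and $d\tilde\sigma_i=d\theta/M_i$.

**THEOREM 4.** *Assume (AIV). Suppose either that the $\tilde V_i$ satisfy (AIII) and (2.5) fails, or that $\mathcal D=\mathcal D(\mathbf a,\kappa)$ with $\kappa>\tilde\lambda^*$. If an estimator $\delta$ satisfies $R_{\mathbf d}(\theta,\delta)\le R_{\mathbf d}(\theta,\delta^0)$ for all $\theta$ and all $\mathbf d\in\mathcal D$, then $\delta=\delta^0$ a.e.*

**PROOF.** Put
$$D_i=\delta_i-\delta_i^0,\qquad Q_i(\theta)=\theta_i^{-m_i}E_\theta D_i^2,\qquad \Delta_i(\theta)=R_i(\theta,\delta)-R_i(\theta,\delta^0).$$
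The risk inequality for any one $\mathbf d$ shows that $R_i(\theta,\delta)$ is locally bounded. Hence so are $Q_i$ and $\Delta_i$, which justifies the use of Fubini's theorem below. We have
$$Q_i-2\Delta_i=-\theta_i^{-m_i}E_\theta[4D_i(\delta_i^0-\theta_i)+D_i^2].$$

Let $u$ be a test function in the coordinates $z_i=\int^{\theta_i}d\tilde\sigma_i$, and write $\dot u=\partial u/\partial\theta_i$. For fixed $\mathbf x$ and fixed $\theta_j$, $j\ne i$, (4.3) gives
$$-\int u^2[4D_i(\delta_i^0-\theta_i)+D_i^2]G_if_{\theta_i}d\theta_i=\int(8u\dot uD_iT_i-u^2D_i^2)G_if_{\theta_i}d\theta_i\le16\int\dot u^2T_i^2G_if_{\theta_i}d\theta_i .$$
Multiply by $\prod_{j\ne i}f_{\theta_j}(x_j)$ and integrate over $\mathbf x$. The right side becomes at most
$$16\int\dot u^2M_i\,d\theta_i=16\int(\partial u/\partial z_i)^2dz_i .$$
Integration with respect to the other $\tilde\mu_j$ gives (4.1). By Lemma 2, $E_\theta D_i^2=0$ for some $\theta$. All the distributions have the same null sets, so $D_i=0$ a.e. ∎

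*Example 4.* The first relation in (4.3) is verified by differentiation for the following choices. Subscripts are omitted, and $M$ is given up to a constant factor.

| Family | $\delta^0$ | $G$ | $T$ | $M$ | $\gamma$ |
|---|---|---|---|---|---|
| Normal | $x$ | $1$ | $1$ | $1$ | $1/2$ |
| Gamma, $\alpha>2$ | $(\alpha-2)/x$ | $\theta^{-3}$ | $\theta/x$ | $\theta$ | $1$ |
| Poisson, $m=0$ | $x$ | $\theta^{-1}$ | $\theta$ | $\theta$ | $1/2$ |
| Poisson, $m\ge1$ | $x$ | $\theta^{-1}$ | $\theta$ | $\theta$ | $1$ |
| Negative binomial, $\alpha>2$ | $\dfrac{x}{x+\alpha-1}$ | $\dfrac1{\theta(1-\theta)^2}$ | $\dfrac{\theta(1-\theta)}{x+\alpha-1}$ | $\theta(1-\theta)^2$ | $1/2$ |

For the bound $M$ in the gamma case, use $EX^{-2}=\theta^2/\{(\alpha-1)(\alpha-2)\}$. In the negative binomial case, use
$$E(X+\alpha-1)^{-2}\le E\{(X+\alpha-1)(X+\alpha-2)\}^{-1}=\frac{(1-\theta)^2}{(\alpha-1)(\alpha-2)}.$$

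In every row, $\int d\theta/M$ diverges at both ends of the full parameter interval. In the rows with $\gamma=1/2$ we have $\tilde\mu\le K\tilde\sigma$, so $\tilde V(y)\le2Ky$. Hence (AIII) holds for the $\tilde V_i$, while (AI) was checked in Examples 1 and 3.

Theorems 3 and 4 now give a complete answer. *For any combination of coordinates from the table and any $\mathcal D$, some estimator improves on $\delta^0$ over $\mathcal D$ if and only if (2.5) holds.*

*Example 5.* Let $X_i\sim N(\theta_i,1)$, and let $\delta_i^0$ be the posterior mean for a positive $C^2$ prior density $G_i$. Assume that $(\log G_i)'$ is bounded, that $(\log G_i)''\le1/2$, and that $\int d\theta/G_i$ diverges at both ends.

The marginal density $G_i^*$ then lies between two constant multiples of $G_i$, and $\delta_i^0=x+(\log G_i^*)'$ has bounded risk. From (2.2),
$$d\mu_i=G_i^*\,dx,\qquad d\sigma_i=dx/G_i^* ,$$
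so (AII) holds.

To check (AIV), we use a standard bound for strongly log-concave densities. Let $W(t)=(t-x)^2/2-\log G_i(t)$, and put
$$T_i(x,\theta)=e^{W(\theta)}\int_\theta^\infty(t-\delta_i^0(x))e^{-W(t)}dt .$$
Both $t-\delta_i^0(x)$ and $2W'(t)-(t-\delta_i^0(x))$ are nondecreasing in $t$ and have posterior mean zero. Their upper tail integrals are therefore nonnegative, which gives $0\le T_i\le2$. So (AIV) holds with $M_i=4G_i$.

For some $K\ge1$ we have $\tilde V_i(y)\le KV_i(Ky)$. Induction in (2.6), with $c=K^p\tilde c$, then gives $K\tilde y_{i,n}\le y_{i,n}$. Hence $\tilde\lambda^*\le\lambda^*$, and the reverse inequality follows in the same way. Thus Theorem 2(b) holds here against all estimators.

In particular, let $\xi\ge0$ and $\langle\theta\rangle=(C+\theta^2)^{1/2}$, and take
$$G_i(\theta)=\langle\theta\rangle^{2/p-1}(\log\langle\theta\rangle)^2\exp\big\{\xi\sqrt{\log\langle\theta\rangle}\big\}$$
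for every $i$. The assumptions hold when $C$ is large. By regular variation, as $x\to\infty$,
$$\mu_i[-x,x]=x^{2/p}e^{(\xi+o(1))\sqrt{\log x}},\qquad \sigma_i[0,x]=x^{2(p-1)/p}e^{-(\xi+o(1))\sqrt{\log x}} .$$
Corollary 1 applies with $o_i=0$ and $b^2=p^3\xi^2/\{2(p-1)\}$. Therefore
$$\lambda^*=\exp\Big\{\frac{p^2\xi^2}{8(p-1)}\Big\}.$$
*Some estimator improves on $\delta^0$ over $\mathcal D(\mathbf a,\kappa)$ if $\kappa<\lambda^*$, and none does if $\kappa>\lambda^*$.*

Finally let $\xi=0$, so that $\lambda^*=1$. The estimator $\delta^0$ is still inadmissible for each fixed $\mathbf d$. To see this, start from the cube $[-1,1]^p$ in the original coordinates and double its sides in cyclic order. Step $\omega$ has resistance $O(\omega^{-2p})$. Take
$$\eta_\omega=\omega^{-2},\qquad F_\omega=d_{i(\omega)}^{-1}\prod_{\omega'<\omega}(1+\eta_{\omega'}).$$
The $F_\omega$ are bounded, so $Z<\infty$. The sum $\sum d_iP_i$ telescopes to $h_{[-1,1]^p}$, and Lemma 1 gives an improvement.

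For $p=2$, the positive combinations of two non-proportional weight vectors contain some $\mathcal D(\mathbf a,\kappa)$ with $\kappa>1$. Hence $\delta^0$ can be improved under either of the two losses, but no estimator improves on it under both.
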